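\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\re}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\dft}{\operatorname{def}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\fw}{\mathfrak w}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fg}{\mathfrak g}

\title{Sharp loss of approximate controllability for a one-dimensional wave equation with disjoint leader and follower controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A string of length $1+kt$, $0<k<1$, is driven at its fixed endpoint by a leader and a follower who act on complementary sets of times. We assume that the leader, acting alone, could control the string exactly. We show that the optimal reaction of the follower can nevertheless destroy approximate controllability, and we find the largest possible loss. If the horizon $T$ exceeds $n$ but not $n+1$ round trips of a wave, the leader's reachable set is closed and has codimension at most $n$. For $n=1$ the codimension is zero. For $n\ge2$ and every sufficiently small price of the follower's control, it equals $n$ for a suitable partition of the time axis into finitely many intervals. At any fixed price, suitable partitions give arbitrarily large codimension when $T$ is large. The supremum of the prices at which a loss is possible is of order $T$ as $T\to\infty$. The partitions depend on the price, and this cannot be avoided.
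\end{abstract}

\section{Introduction}

In a hierarchical control problem in the sense of von Stackelberg \cite{S}, a \emph{leader} announces its control and a \emph{follower} answers by minimizing a cost of its own. Suppose that the leader could reach every state if it were alone. Can it still do so once the follower reacts?

J.-L. Lions \cite{L} studied hierarchical boundary control for the wave equation. Jesus \cite{J1,J2} carried his approach to a string of length $1+kt$ controlled at the fixed endpoint. The paper \cite{J2} formulates the problem for a partition of the control boundary into disjoint parts $\Sigma_1$ and $\Sigma_2$, one for each player. Its Theorem 4.1 gives approximate controllability for $0<k<1$, every price $\sigma>0$ of the follower's control, and $T>(e^{2k(1+k)/(1-k)^3}-1)/k$. That theorem, however, concerns the other arrangement considered there, in which both players act on the whole control boundary. The adjoint system then decouples and Holmgren's theorem applies. Oliveira, Jesus and Sousa-Neto \cite{OJS} use the same arrangement for more general moving endpoints. In fixed domains, hierarchical exact controllability of hyperbolic equations was obtained by Araruna, Fern\'andez-Cara and da Silva \cite{A1,A2}.

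The problem with a single control is well understood. Cui, Jiang and Wang \cite{CJW} proved exact controllability in the time quoted above. Sengouga \cite{Se} showed that the sharp time is one round trip, $2/(1-k)$; see also \cite{HH,M}. For control regions that change with time, conditions on the rays are given in \cite{AAL,LLTT}. Recent examples show that such conditions need not imply observability when there is a potential depending on time and space \cite{LLZ}, or for general interior space-time sets \cite{HX}. These examples involve no follower.

In this paper we show that the theorem of \cite{J2} does not extend to disjoint partitions, however large $T$ is, and we measure the failure. Let $T_n$ be the duration of the first $n$ round trips, so that $T_1=2/(1-k)$ and $T_2=4/(1-k)^2$. Fix $0<k<1$ and $T>T_1$. Consider only sets $\Sigma_1$ from which the leader alone controls the string exactly, and give the remaining times to the follower. We prove the following.
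\begin{itemize}
\item If $T_n<T\le T_{n+1}$, the leader's reachable set is closed and has codimension at most $n$. It is the whole space if $T\le T_2$, or if $\sigma\ge C(k)T$ (Theorems \ref{upper} and \ref{price}).
\item For every $\sigma>0$, every $d\ge1$ and every $T\ge C(k,d)(1+\sigma)$, some finite union of intervals $\Sigma_1$ gives codimension at least $d$ (Theorem \ref{every}).
\item If $n\ge2$ and $T_n<T\le T_{n+1}$, then for every sufficiently small $\sigma$ some finite union of intervals $\Sigma_1$ gives codimension exactly $n$ (Theorem \ref{sharp}).
\end{itemize}
Thus the time $T_2$, the bound $n$ for $n\ge2$, and the order $T$ of the price threshold are all optimal. We know of no earlier example in which a follower of this kind destroys approximate controllability of a wave equation that the leader alone controls exactly.

The tools are classical. We solve the equation by characteristics, as in \cite{M}. The passage from convex combinations to rapid switching is the idea behind relaxed controls \cite{W} and convex integration \cite{G}. The last section uses the Lie saturation method of Jurdjevic and Kupka \cite{JK} in a small-time form; see \cite{BPP} for small-time reachability arguments in another wave problem.

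\subsection{Organization of the paper}

Section \ref{s2} states the problem. Section \ref{s3} identifies the lost directions with solutions of a delay equation, and Section \ref{s4} bounds their number. Section \ref{s5} gives a method for constructing the leader's set. It is applied to arbitrary prices in Section \ref{s6} and to the extremal examples in Section \ref{s7}.

\section{Problem formulation}\label{s2}

Let $0<k<1$ and $\widehat Q=\{(x,t);\ 0<x<1+kt,\ 0<t<T\}$. Put
\[
\lambda=\frac{1+k}{1-k},\qquad \beta=\lambda-\frac1\lambda,\qquad T_n=\frac{\lambda^n-1}{k},\qquad R=1+kT .
\]
We always assume $T>T_1$. Split $(0,T)$ into disjoint measurable sets $\Sigma_1$ and $\Sigma_2$, and consider
\begin{equation}\label{state}
\left|\begin{array}{l}
u_{tt}-u_{xx}=0\ \text{ in }\widehat Q,\\[2pt]
u(0,t)=w(t),\quad u(1+kt,t)=0,\\[2pt]
(u,u_t)(\cdot,0)=(u_0,u_1)\in L^2(0,1)\times H^{-1}(0,1).
\end{array}\right.
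\end{equation}
Here $w=\widetilde w_i$ on $\Sigma_i$, with $\widetilde w_i\in L^2(\Sigma_i)$, and solutions are understood by transposition. Given the leader $\widetilde w_1$, the follower $\widetilde w_2$ minimizes
\[
J_2=\frac12\iint_{\widehat Q}(u-\widetilde u_2)^2\,dx\,dt+\frac\sigma2\int_{\Sigma_2}\widetilde w_2^{\,2}\,dt ,
\]
where $\widetilde u_2\in L^2(\widehat Q)$ and $\sigma>0$ is the \emph{price}. This quadratic functional is coercive. It has a unique minimizer, called the Nash equilibrium in \cite{J2}, which is a continuous affine function of $\widetilde w_1$.

Let $\cR$ be the set of states $(u,u_t)(\cdot,T)$ obtained when $\widetilde w_1$ ranges over $L^2(\Sigma_1)$ and the follower reacts in this way. It is an affine subspace of $\mathcal H=L^2(0,R)\times H^{-1}(0,R)$. The \emph{defect} $\dft(\Sigma_1)$ is the codimension of its closure. Approximate controllability means that the defect is zero.

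\begin{remark}
A change of $u_0$, $u_1$ or $\widetilde u_2$ only translates $\cR$. We take all three equal to zero.
\end{remark}

We label boundary times by $s=1+kt$, and regard $\Sigma_1,\Sigma_2$ as subsets of $(1,R)$. A characteristic that leaves $x=0$ at $s$ returns at $\lambda s$. We therefore call $\{\lambda^j\theta\}_{j\ge0}$ the \emph{ray} of $\theta\in[1,\lambda]$. Our hypothesis on the leader is
\begin{equation}\tag{G}\label{G}
\Sigma_1\text{ meets the ray of almost every }\theta\in(1,\lambda).
\end{equation}
By Remark \ref{alone} below, \eqref{G} is equivalent to exact controllability with $\widetilde w_2=0$. We consider two problems.

\medskip
\noindent$\bullet$ \textbf{Problem 1.} For which $T$ and $\sigma$ does \eqref{G} imply $\dft(\Sigma_1)=0$?

\smallskip
\noindent$\bullet$ \textbf{Problem 2.} For a given $T$, how large can the defect be under \eqref{G}?

\section{Nash equilibrium and stationary controls}\label{s3}

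Extend $w\in L^2(1,R)$ by zero to $(0,1)$, and write $DF(s)=F(s)-F(s/\lambda)$. The \emph{profile} of $w$ is
\[
F(s)=\sum_{j\ge0}w(s/\lambda^j).
\]
It is the only function that vanishes on $(0,1)$ and satisfies $DF=w$. The map $w\mapsto F$ is an isomorphism of $L^2(1,R)$. The solution of \eqref{state} is
\[
u=F(\xi)-F(\eta),\qquad \xi=1+kt-kx,\qquad \eta=(1+kt+kx)/\lambda ,
\]
as one checks for smooth compactly supported $w$ and extends by density. Moreover $u_t=-\partial_x[F(\xi)+F(\eta)]$.

At $t=T$, the variables $\eta$ and $\xi$ sweep $(R/\lambda,(1-k)R)$ and $((1-k)R,R)$. Hence the map $L:w\mapsto(u,u_t)(\cdot,T)$ is onto $\mathcal H$, and
\begin{equation}\label{ker}
Lw=0\iff F\text{ is constant on }(R/\lambda,R).
\end{equation}

\begin{remark}\label{alone}
Almost every ray has exactly one point in $(R/\lambda,R)$, and the value of $F$ there is the sum of $w$ along the ray. Under \eqref{G}, controls supported in $\Sigma_1$ therefore produce every profile on this interval, and so every final state. If \eqref{G} fails, their profiles vanish on a fixed subset of positive measure, and the final states are not dense.
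\end{remark}

Set $\kappa=2k\sigma/\lambda$ and $\Delta=\{0<\eta<\xi<\lambda\eta,\ \xi+\lambda\eta<2R\}$. For $F,H\in L^2(0,R)$ define
\begin{align*}
\cE_0(F,H)&=\iint_\Delta(F(\xi)-F(\eta))(H(\xi)-H(\eta))\,d\xi\,d\eta,\\
\cE(F,H)&=\kappa\int_0^R DF\,DH\,ds+\cE_0(F,H).
\end{align*}
Since $dx\,dt=\lambda(2k^2)^{-1}d\xi\,d\eta$, the profile of $w$ satisfies
\[
\iint_{\widehat Q}u^2\,dx\,dt+\sigma\int_0^Tw^2\,dt=\frac{\lambda}{2k^2}\,\cE(F,F).
\]
Through the profiles, $\cE$ defines an inner product on controls, equivalent to that of $L^2(1,R)$.

\begin{definition}
A control is \emph{stationary} if it is $\cE$-orthogonal to $\ker L$. Equivalently, it is the minimizer of $\cE$ among the controls with the same final state. We write $\cN$ for the space of stationary controls, and $\cN(\Sigma_1)$ for the subspace of those that vanish a.e.\ on $\Sigma_1$.
\end{definition}

\begin{theorem}\label{dual}
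We have $\dft(\Sigma_1)=\dim\cN(\Sigma_1)$. If $\|w\|_{L^2}\le C\|w\|_{L^2(\Sigma_1)}$ on a closed subspace of finite codimension in $\cN$, then $\cR$ is closed.
\end{theorem}

\begin{proof}
Because $\Sigma_1$ and $\Sigma_2$ are disjoint, the follower's Euler equation says exactly that $w$ lies in the $\cE$-orthogonal complement $V$ of $L^2(\Sigma_2)$. Thus $\cR=L(V)$.

Let $P_{\cN}$ and $P_V$ be the $\cE$-orthogonal projections. The isomorphism $L|_{\cN}:\cN\to\mathcal H$ identifies $\cR$ with the range of $P_{\cN}:V\to\cN$. The adjoint of this operator is $P_V:\cN\to V$, whose kernel is $\cN(\Sigma_1)$. This proves the first assertion.

The norm of $P_Vw$ is the distance from $w$ to $L^2(\Sigma_2)$, which is comparable to $\|w\|_{L^2(\Sigma_1)}$. Under the stated inequality the adjoint has closed range, and so does $P_{\cN}|_V$.
\end{proof}

We next write equations for $\cN$. Let $G(s)=\int_0^sF$. In the definition of $\Delta$, the condition $\xi+\lambda\eta<2R$ is automatic when $\eta\le R/\lambda$. Testing $\cE(F,\cdot)$ with $H\in L^2(1,R/\lambda)$ therefore gives
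\begin{equation}\label{delay}
\kappa\big(\lambda w(\lambda s)-w(s)\big)=\beta sF(s)-G(\lambda s)+G(s/\lambda),\qquad 1<s<R/\lambda .
\end{equation}
Testing with $H=\mathbf 1_{(s,R)}$ gives
\begin{equation}\label{flux}
\kappa\int_s^{\lambda s}w+\iint_{\eta<s<\xi<\lambda\eta}(F(\xi)-F(\eta))\,d\xi\,d\eta=0,\qquad 1\le s\le R/\lambda .
\end{equation}
By \eqref{ker}, $w$ is stationary if and only if \eqref{delay} holds and \eqref{flux} holds at $s=1$.

\begin{remark}\label{extend}
Equation \eqref{delay} expresses $\kappa\lambda G'+G$ at $\lambda s$ through values at points not exceeding $s$. It can be solved forward, one round trip at a time. Hence a stationary control extends to a stationary control on any longer horizon. In particular, $\dft(\Sigma_1)$ does not decrease if $T$ increases and $\Sigma_1$ is kept fixed.
\end{remark}

Let $T_n<T\le T_{n+1}$. Write $R=\lambda^n\theta_*$ with $1<\theta_*\le\lambda$, and put $I=[1,\theta_*]$. Set $n(\theta)=n$ on $I$ and $n(\theta)=n-1$ on $(\theta_*,\lambda]$. For $j\le n(\theta)$, let $w_j(\theta)$, $F_j(\theta)$, $G_j(\theta)$ be the values of $w$, $F$, $G$ at $\lambda^j\theta$. They vanish for $j<0$. Stationarity is then equivalent to the system
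\begin{equation}\label{ray}
\left|\begin{array}{ll}
\kappa(\lambda w_{j+1}-w_j)=\beta\lambda^j\theta F_j-G_{j+1}+G_{j-1},& 0\le j<n(\theta),\\[3pt]
F_j=w_0+\dots+w_j,\qquad G_j'=\lambda^jF_j,& 0\le j\le n(\theta),
\end{array}\right.
\end{equation}
for absolutely continuous $G_j$, together with
\begin{equation}\label{bc}
G_0(1)=0,\qquad G_j(\lambda)=G_{j+1}(1)\ \ (0\le j<n),\qquad \int_1^\lambda\rho\,w_0\,d\theta=0,
\end{equation}
where $\rho(\theta)=\kappa+1-\theta/\lambda$. Induction on $j$ in \eqref{ray} gives
\begin{equation}\label{solve}
w_j=\pi_j(\theta)\,w_0+\sum_{i\le j}c_{ji}(\theta)\,G_i .
\end{equation}
Here $\pi_j$ and $c_{ji}$ are polynomials in $\theta$ and $1/\kappa$, and $\pi_j>0$.

\section{On the approximate controllability}\label{s4}

In this section we assume \eqref{G}. We fix a measurable integer function $p(\theta)\le n(\theta)$ with $\lambda^{p(\theta)}\theta\in\Sigma_1$ a.e.

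\begin{theorem}\label{upper}
Let $n\ge1$, $T_n<T\le T_{n+1}$ and $\sigma>0$, and assume \eqref{G}. Then $\cR$ is closed and $\dft(\Sigma_1)\le n$. If $n=1$, then $\cR=\mathcal H$.
\end{theorem}

\begin{proof}
Let $w\in\cN$. Solve \eqref{solve} with $j=p(\theta)$ for $w_0$. It follows that every $|w_j|$ and $|G_j'|$ is bounded by $C(|w_{p(\theta)}|+\max_i|G_i|)$. Gronwall's lemma gives
\begin{equation}\label{obs}
\|w\|_{L^2}\le C\Big(\|w\|_{L^2(\Sigma_1)}+\sum_{j=1}^n|G_j(1)|\Big).
\end{equation}
The $G_j(1)$ are $n$ continuous linear functionals of $w$. By Theorem \ref{dual}, $\cR$ is closed and the defect is at most $n$.

Let $n=1$ and $w\in\cN(\Sigma_1)$. Then $w_0=0$ outside $I$. At almost every point of $I$, \eqref{ray} leaves two possibilities:
\[
w_0=0,\quad w_1=-\frac{G_1}{\kappa\lambda},\qquad\text{or}\qquad w_1=0,\quad w_0=\frac{G_1}{\kappa+\beta\theta}.
\]
In both cases $G_1'$ is a bounded multiple of $G_1$. So $G_1$ does not change sign, and neither does $w_0$. Since $\rho>0$, \eqref{bc} gives $w_0=0$ and then $G_1(1)=G_0(\lambda)=0$. By \eqref{obs}, $w=0$.
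\end{proof}

\begin{theorem}\label{price}
There is $C_0=C_0(k)$ such that $\cR=\mathcal H$ whenever $T>T_1$, $\sigma\ge C_0T$ and \eqref{G} holds.
\end{theorem}

\begin{proof}
Constants in this proof depend only on $k$. Taking $C_0$ large makes $R/\kappa$ as small as we wish. Let $w\in\cN(\Sigma_1)$, and put
\[
\Phi(\theta)=\max_{j\le n(\theta)}|F_j(\theta)|,\qquad M(\theta)=\max_{j\le n(\theta)}\lambda^{-j}|G_j(\theta)| .
\]

Fix $\theta$ and write $p=p(\theta)$. We first show that $|F_j|\le CM$ for $j\le p$. If $p=0$, then $F_0=0$. Otherwise $F_p=F_{p-1}$, so $\max_{0\le j\le p}|F_j|$ is attained at some $i<p$. Changing sign if necessary, assume $F_i\ge0$. Then $w_i\ge0\ge w_{i+1}$, and \eqref{ray} gives
\[
\beta\lambda^i\theta F_i\le G_{i+1}-G_{i-1}\le C\lambda^iM .
\]

For $p\le j<n(\theta)$, \eqref{ray} gives $|w_{j+1}|\le|w_j|+C\kappa^{-1}\lambda^j(\Phi+M)$. Starting from $w_p=0$ and summing twice, we obtain
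\[
\Phi\le CM+C(R/\kappa)(\Phi+M).
\]
Hence $\Phi\le CM$ when $R/\kappa$ is small. Since $M(\theta)\le M(1)+\int_1^\theta\Phi$, Gronwall's lemma yields $\|F\|_\infty\le CM(1)$.

Now use \eqref{flux} at $s=\lambda^j$, $0\le j<n$. It gives $|\int_1^\lambda w_j|\le C\kappa^{-1}\lambda^j\|F\|_\infty$, and so $|\int_1^\lambda F_j|\le C(R/\kappa)\|F\|_\infty$. Because $G_j(1)=\sum_{i<j}\lambda^i\int_1^\lambda F_i$, we conclude that
\[
\|F\|_\infty\le CM(1)\le C(R/\kappa)\|F\|_\infty .
\]
For small $R/\kappa$ this forces $F=0$. Theorems \ref{dual} and \ref{upper} finish the proof.
\end{proof}

\section{Construction of the leader's set}\label{s5}

To lose $d$ directions, we need $d$ independent stationary controls with a common zero on almost every ray. We show that an open convexity condition is enough.

\begin{definition}
An $\re^d$-valued control $W$ \emph{surrounds the origin} if $W_0,\dots,W_n$ are continuous on $I$ and, for every $\theta\in I$, the origin is interior to the convex hull of $W_0(\theta),\dots,W_n(\theta)$.
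\end{definition}

The origin is interior to the convex hull of a finite spanning family if some combination with strictly positive coefficients vanishes. Surrounding the origin is preserved when the $W_j$ are multiplied by positive continuous functions. By compactness it is also preserved under small continuous perturbations.

\begin{lemma}\label{switch}
Let $\sigma>0$. Suppose that $W\in\cN^d$ surrounds the origin and that $W_{n-1}=0$ on $(\theta_*,\lambda)$, a void condition if $\theta_*=\lambda$. Then some finite union of intervals $\Sigma_1$ satisfies \eqref{G} and $\dft(\Sigma_1)\ge d$.
\end{lemma}

\begin{proof}
\emph{Step 1: perturbations.} Given $h\in L^2(I)$, solve \eqref{ray} on $I$ with $w_0=h$ and all $G_j(1)=0$. By \eqref{solve}, this is a linear differential system with smooth coefficients, and
\[
w_j=\pi_j\,(h+K_jh),
\]
where the $K_j$ are Volterra operators with smooth kernels.

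The conditions $G_j(\theta_*)=0$ for $0\le j\le n$ and $\int_I\rho h=0$ say that $h$ is orthogonal in $L^2(I)$ to a finite-dimensional space $\cM$ of smooth functions. When they hold, the solution extended by zero to $(\theta_*,\lambda]$ satisfies \eqref{ray} and \eqref{bc}. It is then a stationary control.

Let $\Pi$ be the orthogonal projection onto $\cM$. We apply $K_j$ and $\Pi$ componentwise to vector functions. Integration by parts gives
\begin{equation}\label{weak}
\|K_jh\|_\infty+\|\Pi h\|_\infty\le C\sup_{\theta\in I}\Big|\int_1^\theta h\Big| .
\end{equation}

\emph{Step 2: a fixed point.} Put $b_j=W_j/\pi_j$. Choose $\delta\in(0,1)$ with the following property: the origin is interior to the convex hull of $c_0,\dots,c_n$ whenever $\max_j|c_j-b_j(\theta)|\le2\delta$ for some $\theta\in I$.

For such $c=(c_j)$, the function $y\mapsto\sum_je^{y\cdot c_j}$ is coercive and has positive definite Hessian. Its minimizer $y(c)$ depends continuously on $c$. The weights
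\[
\alpha_j(c)=\frac{e^{y(c)\cdot c_j}}{\sum_ie^{y(c)\cdot c_i}}
\]
are therefore continuous and positive, with $\sum_j\alpha_j=1$ and $\sum_j\alpha_jc_j=0$.

Choose $0<\delta'\le\delta$ so that $\|f\|_\infty\le\delta'$ implies $\|K_jf\|_\infty\le\delta/2$. Let $\Lambda$ bound the Lipschitz constants of all $K_jh$ with $\|h\|_\infty\le1+\max_j\|b_j\|_\infty$. Let $\mathcal C$ be the set of $(v_0,\dots,v_n,f)\in C(I;\re^d)^{n+2}$ such that
\[
\|v_j\|_\infty\le\delta,\qquad \operatorname{Lip}v_j\le\Lambda,\qquad f\in\cM^d,\qquad \|f\|_\infty\le\delta'.
\]
This set is compact and convex.

Divide $I$ into equal cells. Given $(v,f)\in\mathcal C$, let $c_j$ be the value of $b_j+v_j+f$ at the left endpoint of a cell. Cut that cell into consecutive intervals of relative lengths $\alpha_0(c),\dots,\alpha_n(c)$. Let $I_j$ be the union over all cells of the intervals with index $j$, and define
\[
h=-(b_j+v_j)\quad\text{on }I_j .
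\]
The map $(v,f)\mapsto h$ is continuous into $L^1$. Hence $\mathcal T(v,f)=((K_jh)_j,\,f-\Pi h)$ is continuous.

The functions $b_j+v_j+f$ are equicontinuous and uniformly bounded, and $\sum_j\alpha_jc_j=0$. Therefore $\sup_\theta|\int_1^\theta(h-f)|$ tends to zero with the mesh, uniformly on $\mathcal C$. Write
\[
K_jh=K_jf+K_j(h-f),\qquad f-\Pi h=-\Pi(h-f).
\]
By \eqref{weak}, $\mathcal T(\mathcal C)\subset\mathcal C$ for a fine enough mesh. Schauder's theorem gives a fixed point. At this point $v_j=K_jh$ and $\Pi h=0$.

\emph{Step 3: conclusion.} Add to $W$ the stationary control generated by $h$ in Step 1. The result $\widehat W\in\cN^d$ satisfies $\widehat W_j=\pi_j(b_j+v_j+h)$ on $I$. Thus $\widehat W_j=0$ on $I_j$, and $\widehat W$ vanishes on
\[
\Sigma_1=\lambda^{n-1}(\theta_*,\lambda)\ \cup\ \bigcup_{j=0}^n\lambda^jI_j .
\]
This finite union of intervals satisfies \eqref{G}. For each $\theta\in I$, the points $b_j+v_j+h$ have a convex hull with nonempty interior, so the vectors $\widehat W_j(\theta)$ span $\re^d$. The $d$ components of $\widehat W$ are therefore independent, and Theorem \ref{dual} applies.
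\end{proof}

\section{Loss of controllability at every price}\label{s6}

\begin{theorem}\label{every}
For every $0<k<1$ and $d\ge1$ there is $C(k,d)$ with the following property. If $\sigma>0$ and $T\ge C(k,d)(1+\sigma)$, then some finite union of intervals $\Sigma_1$ satisfies \eqref{G} and $\dft(\Sigma_1)\ge d$.
\end{theorem}

\begin{proof}
We may assume $d=2q$. By Remark \ref{extend}, it suffices to treat $R=\lambda^{n+1}$ with $(1+\kappa)/R$ sufficiently small. Then $I=[1,\lambda]$.

\emph{Step 1: power solutions.} For $\zeta\ne0$, the function $\phi(s)=s^{\zeta-1}$ satisfies
\begin{equation}\label{mean}
\beta s\,\phi(s)=\int_{s/\lambda}^{\lambda s}\phi\qquad(s>0)
\end{equation}
if $\lambda^\zeta-\lambda^{-\zeta}-\beta\zeta=0$. The left side of this last equation is an odd entire function of order one, and it is not a polynomial. By Hadamard's theorem it has infinitely many zeros. Only finitely many lie on the real axis or in a given vertical strip. By symmetry, we can choose distinct zeros $\zeta_1,\dots,\zeta_q$ with $\operatorname{Re}\zeta_i>1$ and $\operatorname{Im}\zeta_i>0$.

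Put $\mu_i=\lambda^{\zeta_i-1}$. A zero $\zeta$ is determined by $\lambda^\zeta$, so the $2q$ numbers $\mu_i,\overline{\mu_i}$ are distinct. In particular $\mu_i$ is not real, and some power $\mu_i^l$ has negative real part. Then $\mu_i$ is a root of
\[
X^{2l}-2\operatorname{Re}(\mu_i^l)X^l+|\mu_i|^{2l},
\]
which has nonnegative coefficients. Let $P$ be the product of these $q$ polynomials. The polynomial $P(X)(1+X+\dots+X^{\deg P})$ vanishes at every $\mu_i$, and all its coefficients are positive. Call its degree $N$. Together with Vandermonde's determinant, this shows:
\begin{equation}\label{hull}
0\text{ is interior to the convex hull of }(\mu_1^j,\dots,\mu_q^j),\ 0\le j\le N,\text{ in }\mathbb C^q=\re^d .
\end{equation}

\emph{Step 2: nearby stationary controls.} Replace $s$ by $s/R$, and put $\varepsilon=1/R$ and $\nu=\kappa/R$. Profiles are now defined on $(0,1)$ and vanish on $(0,\varepsilon)$. After division by $R^2$, the form $\cE$ is the one with $R=1$ and with $\nu$ in place of $\kappa$. Equation \eqref{delay} holds on $(\varepsilon,1/\lambda)$ with the same replacement.

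Let $\phi$ be the real or imaginary part of $s^{\zeta_i-1}$, so that $|\phi|\le1$. Decompose
\[
\phi_\varepsilon:=\phi\,\mathbf 1_{(\varepsilon,1)}=F+g,
\]
where $F$ is the profile of a stationary control $w$, and the profile $g$ equals a constant $c$ on $(1/\lambda,1)$. We claim that for every $s_0>0$,
\begin{equation}\label{conv}
\|w-D\phi\|_{L^\infty(s_0,1)}\to0\quad\text{as }(\varepsilon,\nu)\to0 .
\end{equation}

By \eqref{mean}, $\cE_0(\phi,g)=\cE_0(\phi,g-c)=0$. Therefore
\[
\cE(g,g)=\cE(\phi_\varepsilon,g)=\nu\int_0^1D\phi_\varepsilon\,Dg+\cE_0(\phi_\varepsilon-\phi,g).
\]
The Cauchy--Schwarz inequality gives $\cE(g,g)\le C(\nu+\varepsilon^2)$. For $0<b\le1/\lambda$, the rectangle $(b,b\sqrt\lambda)\times(b/\sqrt\lambda,b)$ lies in $\Delta$. Hence
\[
\|g-c\|_{L^2(b/\sqrt\lambda,\,b)}\le C_b\big(\|g-c\|_{L^2(b,\,b\sqrt\lambda)}+\cE_0(g,g)^{1/2}\big).
\]
Iterating from $b=1/\lambda$, we find that $\widehat F:=F+c$ tends to $\phi$ in $L^2(s_0,1)$ for every $s_0>0$.

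The form $\cE$ ignores additive constants. So $\widehat F$ is its unique minimizer among functions equal to $\phi$ on $(1/\lambda,1)$ and constant on $(0,\varepsilon)$. Truncation at $\pm1$ preserves this class and does not increase $\cE$. Thus $|\widehat F|\le1$ and $|w|\le2$. Comparing \eqref{delay} with \eqref{mean}, we obtain
\[
\beta s\,|\widehat F(s)-\phi(s)|\le\int_{s/\lambda}^{\lambda s}|\widehat F-\phi|+2(1+\lambda)\nu,\qquad \varepsilon<s<1/\lambda .
\]
Since $\widehat F=\phi$ on $(1/\lambda,1)$, this proves \eqref{conv}.

\emph{Step 3: conclusion.} The function $F_n$ is continuous on $I$. Given $F_n$ and the $G_j$, the first line of \eqref{ray} is a strictly diagonally dominant linear system for $F_0,\dots,F_{n-1}$. So all $w_j$ are continuous on $I$.

Collect the $d$ controls of Step 2 into $W\in\cN^d$. By \eqref{conv}, for $0\le j\le N$, the vector $W_{n-N+j}(\theta)$ converges uniformly on $I$ to
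\[
\big(\gamma_i(\theta)\mu_i^j\big)_{i\le q},\qquad \gamma_i(\theta)=(1-\mu_i^{-1})(\lambda^{-N-1}\theta)^{\zeta_i-1}\ne0 .
\]
By \eqref{hull}, $W$ surrounds the origin when $\varepsilon+\nu$ is small. Lemma \ref{switch} completes the proof.
\end{proof}

\section{Optimality of the bound on the defect}\label{s7}

We now attain the bound of Theorem \ref{upper}. The interval $I$ may be very short, so we need a small-time controllability result for matrices. Below, $E_{ij}$ denotes a matrix unit and $\mathbf e_m$ the last basis vector of $\re^m$.

\begin{lemma}\label{lie}
Let $m\ge4$. Let $A$ be a real $m\times m$ matrix with $A_{i,i+1}=1$ for $i<m$. Assume that $A_{ij}=0$ if $j>i+1$ or if $j\le2<i$. Consider
\begin{equation}\label{bil}
\dot z=\Big(A-\sum_{q=3}^ma_q(r)E_{mq}\Big)z,\qquad a_q\in L^\infty,\quad a_q\ge0 .
\end{equation}
Every matrix $\begin{pmatrix}\Id_2&C\\0&B\end{pmatrix}$ with $0<\det B\le1$ is a limit of transition matrices of \eqref{bil} over intervals whose lengths tend to zero.
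\end{lemma}

\begin{proof}
The invertible limits of this kind form a closed subsemigroup $S$ of $GL_m(\re)$ containing the identity. By Trotter's formula,
\[
\fw=\{Z;\ e^{tZ}\in S\text{ for all }t\ge0\}
\]
is a closed convex cone. It is invariant under conjugation by the closed group $S\cap S^{-1}$, whose Lie algebra is $\fh=\fw\cap(-\fw)$. Large constant controls on short intervals give $-E_{mq}\in\fw$ for $3\le q\le m$. We use two further rules.
\begin{itemize}
\item[(a)] Let $g_l\in S\cap S^{-1}$, $Y_l\in\fh$ and $\tau_l\downarrow0$. If $Z_l=\tau_lg_l^{-1}Ag_l+Y_l\to Z$, then $Z\in\fw$. Indeed, by Trotter's formula, $e^{tZ_l}$ is a limit of transition matrices over times at most $2t\tau_l$.
\item[(b)] If $E=E_{ij}\in\fh$ with $i\ne j$, then $[A,E]\in\fh$. Indeed, $e^{-cE}Ae^{cE}=A+c[A,E]-c^2A_{ji}E$. Apply (a) with $\tau=1/|c|$ and $c\to\pm\infty$.
\end{itemize}

Let $\fg_i$ be the space of traceless matrices supported in rows $\ge i$ and columns $\ge3$. The exponentials of $\fg_1$ generate all the matrices of the statement with $\det B=1$. Since $-E_{mm}\in\fw$, it suffices to prove $\fg_1\subset\fh$. We do this with $a_m=0$.

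Replace the coordinate $z_m$ by $(Az)_{m-1}$, which is $z_m$ plus a combination of $z_3,\dots,z_{m-1}$. This preserves the hypotheses on $A$, the space $\fg_1$, and the matrices $E_{mq}$ with $q<m$. We may thus assume that $\dot z_{m-1}=z_m$.

\emph{Step 1: $E_{m,m-1}\in\fh$.} Put $\gamma=A_{mm}/2$. For large $\omega$, use only a constant control $a_{m-1}$, chosen so that the last diagonal $2\times2$ block is
\[
B_\omega=\begin{pmatrix}0&1\\-\omega^2-\gamma^2&2\gamma\end{pmatrix},\qquad
e^{rB_\omega}=e^{\gamma r}\Big(\cos(\omega r)\,\Id+\frac{\sin\omega r}{\omega}(B_\omega-\gamma\,\Id)\Big).
\]
Fix $c\in\re$ and let $\tau=2\pi/\omega-c/\omega^2$. Then $e^{\tau B_\omega}\to\begin{pmatrix}1&0\\c&1\end{pmatrix}$ as $\omega\to\infty$.

On $[0,\tau]$, the first row and the second column of $e^{rB_\omega}$ are bounded uniformly in $\omega$. The other coordinates force this block only through its second equation, and their own equations do not contain $z_m$. By Duhamel's formula and Gronwall's lemma, $z_1,\dots,z_{m-1}$ stay bounded, and all coupling terms contribute $O(\tau)$. The full transition matrix therefore tends to $\Id+cE_{m,m-1}$.

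\emph{Step 2: $\fg_{m-1}\subset\fh$.} We have
\[
[A,E_{m,m-1}]=E_{m-1,m-1}-E_{mm}+A_{mm}E_{m,m-1}.
\]
By (b), $E_{m-1,m-1}-E_{mm}\in\fh$. So we can apply (a) with $g_l=\operatorname{diag}(1,\dots,1,l^{-1},l)$, $\tau_l=l^{-2}$ and $Y_l=0$. This gives $E_{m-1,m}\in\fw$.

Now $E_{m-1,m}-E_{m,m-1}$ lies in $\fw$ and generates a periodic group of rotations, so it lies in $\fh$. Thus $\fh$ contains all traceless matrices supported in the last $2\times2$ block. Conjugating $-E_{mq}$ by these rotations gives $\pm E_{mq},\pm E_{m-1,q}\in\fw$ for $3\le q\le m-2$.

\emph{Step 3: induction.} Suppose $\fg_i\subset\fh$ with $2\le i\le m-1$. The form of $A$ gives $[A,E_{im}]\in E_{i-1,m}+\fg_i$. By (b), $E_{i-1,m}\in\fh$. This matrix, its brackets with $E_{mq}$ for $3\le q<m$, and $\fg_i$ together span $\fg_{i-1}$. Hence $\fg_{i-1}\subset\fh$.
\end{proof}

\begin{theorem}\label{sharp}
Let $0<k<1$, $n\ge2$ and $T_n<T\le T_{n+1}$. There is $\sigma_0=\sigma_0(k,T)>0$ such that, for every $0<\sigma<\sigma_0$, some finite union of intervals $\Sigma_1$ satisfies \eqref{G} and $\dft(\Sigma_1)=n$.
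\end{theorem}

\begin{proof}
By Theorem \ref{upper}, it suffices to verify the hypotheses of Lemma \ref{switch} with $d=n$. By Remark \ref{extend}, we are free to decrease $\theta_*$, keeping it above $1$. We first solve \eqref{ray}--\eqref{bc} with $\kappa=0$ and then perturb.

\emph{Step 1: the system at $\kappa=0$.} Write $\theta=e^{\beta r}$, and use a dot for $d/dr$. Then \eqref{ray} reads $\dot G_j=G_{j+1}-G_{j-1}$ for $0\le j<n(\theta)$. Define
\[
y_j=\dot G_j-\lambda\dot G_{j-1}=\beta\lambda^j\theta\,w_j,\qquad \Gamma=\frac1{\beta\theta}\int_1^\theta G_0 .
\]
For $j<n(\theta)$, $y_j$ equals $G_{j+1}$ plus a fixed combination of $G_0,\dots,G_j$. So on $I$ we can use the state $z=(\Gamma,G_0,y_0,\dots,y_{n-1})\in\re^m$, where $m=n+2$. The system becomes
\begin{equation}\label{chain}
\dot\Gamma=G_0-\beta\Gamma,\quad \dot G_0=y_0,\quad \dot y_0=y_1+\lambda y_0,\quad \dot y_j=y_{j+1}-y_{j-1}\ \ (1\le j<n).
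\end{equation}
This is $\dot z=Az+\mathbf e_my_n$, where $y_n$ is a free input and $A$ is as in Lemma \ref{lie}. Because the superdiagonal entries are $1$ and those above them vanish, $(A,\mathbf e_m)$ satisfies Kalman's rank condition. It still does after any change of the last row of $A$.

On $(\theta_*,\lambda)$ we impose $w_{n-1}=0$. There $\bar z=(z_1,\dots,z_{m-1})$ solves the first $m-1$ equations of \eqref{chain} with $y_{n-1}=0$. We call this the reduced system. Finally, integration by parts turns the last condition in \eqref{bc} into $\Gamma=0$ at $\theta=\lambda$.

\emph{Step 2: the target.} We construct $n$ solutions at once. Thus $z$ is an $m\times n$ matrix, and $G_j,y_j$ are row vectors. Start from $z=\binom{0}{\Id_n}$ at $r=0$. Then $G_1,\dots,G_n$ form a basis at $\theta=1$.

Conditions \eqref{bc} now prescribe $\bar z$ at $\theta=\lambda$. The prescribed rows $y_0,\dots,y_{n-2}$ are independent, by the triangular relation of Step 1. Let $Y(r)$ be the solution of the reduced system with this final value. Its rows $y_0,\dots,y_{n-2}$ solve a closed linear system, so they remain independent. It is enough to steer $\bar z$ to $Y(r_*)$ at some small time $r_*>0$, and to take $\theta_*=e^{\beta r_*}$.

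\emph{Step 3: steering with positive coefficients.} Fix $\epsilon>0$ such that $e^{2\beta\epsilon}$ is less than the original $\theta_*$. We use inputs of the form
\begin{equation}\label{feed}
y_n=-\sum_{j=0}^{n-1}a_{j+3}(r)\,y_j ,
\end{equation}
which turn \eqref{chain} into \eqref{bil}. Let $U$ be the transition matrix over time $\epsilon$ when all $a_q=1$. It is block upper triangular, and its last $n\times n$ block has positive determinant.

Choose a row $b$ so that the last $n$ rows of $\binom{Y(\epsilon)}{b}$ have a sufficiently small positive determinant. Then
\[
U^{-1}\binom{Y(\epsilon)}{b}=\binom CB,\qquad 0<\det B<1 .
\]
By Lemma \ref{lie}, there are times $\tau_l\to0$ and controls that steer $\binom0{\Id_n}$ in time $\tau_l$ to matrices converging to $\binom CB$. By approximation in $L^1$, we may take these controls continuous, strictly positive and equal to $1$ at $\tau_l$. Continue with all $a_q=1$ for time $\epsilon$. The final state differs from $\binom{Y(\tau_l+\epsilon)}{b}$ by an error tending to zero.

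By Kalman's condition, we can remove this error by adding a smooth row function $v_l$ to the right side of \eqref{feed}. We can take $v_l$ compactly supported in $(\tau_l,\tau_l+\epsilon)$, with $\|v_l\|_\infty\to0$. On that interval, the matrix with rows $y_0,\dots,y_{n-1}$ has a uniformly bounded inverse for large $l$. So the corrected input again has the form \eqref{feed}, with continuous, strictly positive coefficients.

Fix such an $l$, with $\tau_l<\epsilon$, and put $r_*=\tau_l+\epsilon$. Throughout $[0,r_*]$, the vectors $y_0,\dots,y_{n-1}$ form a basis and \eqref{feed} holds with positive coefficients. The functions $W_j=y_j/(\beta\lambda^j\theta)$ therefore surround the origin. They solve \eqref{ray}--\eqref{bc} with $\kappa=0$, and $W_{n-1}=0$ on $(\theta_*,\lambda)$.

\emph{Step 4: small positive prices.} We treat each of the $n$ components separately. Keep the values $G_j(1)$, and keep $w_{n-1}=0$ on $(\theta_*,\lambda)$. Regard $w_n\in C(I)$ as the input.

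Given $w_{n(\theta)}$ and the $G_j$, the first line of \eqref{ray} is a square linear system for $F_0,\dots,F_{n(\theta)-1}$. At $\kappa=0$ its matrix is diagonal, with entries $\beta\lambda^j\theta$. For small $\kappa\ge0$ it thus defines a linear differential system for the $G_j$. The solution, including all $w_j$, depends continuously on $(\kappa,w_n)$ in the uniform norm.

The last $n+1$ conditions in \eqref{bc} are affine equations in $w_n$, with coefficients continuous in $\kappa$. At $\kappa=0$, the input of Step 3 solves them. Their linear part is then onto $\re^{n+1}$, by Kalman's condition and the invertibility of the reduced flow. Fix an $(n+1)$-dimensional space of continuous inputs on which it is bijective. For small $\kappa>0$, a correction in this space restores \eqref{bc}, and the correction tends to zero with $\kappa$.

We obtain $W\in\cN^n$ that still surrounds the origin, with $W_{n-1}=0$ on $(\theta_*,\lambda)$. Lemma \ref{switch} concludes the proof.
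\end{proof}

\begin{remark}
Let $\sigma_*(T)$ be the supremum of the prices at which some $\Sigma_1$ satisfying \eqref{G} has positive defect, with $\sup\emptyset=0$. The four theorems above give
\[
\sigma_*(T)=0\ \ (T_1<T\le T_2),\qquad 0<\sigma_*(T)\le C_0T\ \ (T>T_2),\qquad \liminf_{T\to\infty}\frac{\sigma_*(T)}T>0 .
\]
For $T_n<T\le T_{n+1}$, the largest defect over all prices and all such sets is $0$ if $n=1$, and $n$ if $n\ge2$.
\end{remark}

\begin{remark}
The sets in Theorems \ref{every} and \ref{sharp} must depend on $\sigma$. To see this, fix $T$ and a set $\Sigma_1$ satisfying \eqref{G}. Shrinking $\Sigma_1$ to $\{\lambda^{p(\theta)}\theta\}$ preserves \eqref{G} and does not decrease the defect. By \eqref{solve}, the equation $w_{p(\theta)}=0$ turns \eqref{ray} into a linear differential system that is analytic in $\kappa>0$. By \eqref{bc}, the defect is then the nullity of an analytic $(n+1)\times n$ matrix acting on $(G_1(1),\dots,G_n(1))$. This matrix is injective for large $\kappa$, by Theorem \ref{price}. Hence, for a fixed partition satisfying \eqref{G}, the prices at which controllability fails form a finite set or a sequence tending to zero.
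\end{remark}

\end{document}
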